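\documentclass{article}
\usepackage[total={5.95in, 7.9in}]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}{Example}[section]

\def\R{\mathbb{R}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Quadratically Regularized Optimal Transport\\ Can Stay Dense up to the Exactness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

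\begin{abstract}
Quadratically regularized optimal transport between two sets of $N$ points returns the exact optimal matching once the inverse regularization parameter reaches a threshold. We study how many nonzero entries the coupling can have just before the threshold, for the squared Euclidean cost in a fixed dimension $D$ and data with a unique optimal matching. The maximum is $3N-2$ on the line and $(7+o(1))N$ in the plane. For $D=3$ it is superlinear, but $O(N^{4/3})$. For $D\geq4$ it is $(1-1/k+o(1))N^2$ with $k=\lfloor (D+2)/3\rfloor$. In particular, there are explicit integer data in $\R^4$ for which every regularized coupling is either exact or charges at least half of all pairs. As an application, we strengthen the bound of Gonz\'alez-Sanz and Nutz for the final slope of the suboptimality, and we find the asymptotically optimal bound in terms of $N$ and the threshold in every dimension $D\neq3$. Finally, at a fixed fraction of the threshold, the support always has size $O(N)$ on the line but can have size of order $N^2$ in the plane.
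\end{abstract}

\section{Introduction}

Let $\X_1,\dots,\X_N$ and $\Y_1,\dots,\Y_N$ be points in $\R^D$, let $C_{ij}=\|\X_i-\Y_j\|^2$, and let $\Pi_N$ be the set of doubly stochastic $N\times N$ matrices. We consider the optimal transport problem between the two empirical measures,
\begin{equation}\tag{OT}\label{OT}
  \text{minimize}~~\frac1N\langle C,\pi\rangle\qquad\text{subject to}~~\pi\in\Pi_N,
\end{equation}
together with its quadratic regularization
\begin{equation}\tag{QOT}\label{QOT}
  \text{minimize}~~\frac1N\langle C,\pi\rangle+\frac{\|\pi\|^2}{\eta}\qquad\text{subject to}~~\pi\in\Pi_N .
\end{equation}
Matrices carry the Frobenius inner product, and $\pi^\eta$ denotes the solution of \eqref{QOT} for $\eta>0$. We assume that \eqref{OT} has a unique solution $\pi^*$. The curve $\eta\mapsto\pi^\eta$ is piecewise affine and equals $\pi^*$ from a finite threshold $\eta^*$ on \cite{MM,GN}. The main reason for using the quadratic penalty is that $\pi^\eta$ tends to be sparse \cite{BSR}. Our goal is to find out how much sparsity can be guaranteed before the threshold, when \eqref{QOT} does not yet solve \eqref{OT}.

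The question comes from the work of Gonz\'alez-Sanz and Nutz \cite{GN}. They give a formula for $\eta^*$ and bound the slope $L$ with which the suboptimality $\cE(\eta)=\frac1N\langle C,\pi^\eta-\pi^*\rangle$ decreases on the last affine segment before $\eta^*$. Their two examples point in opposite directions. The slope bound is attained for the cost matrix $-\id$, where $\pi^\eta$ has full support for all $\eta<\eta^*$ \cite[Example~3.1]{GN}. To realize this problem with the squared Euclidean cost, however, one needs dimension $N-1$. For equally spaced points on the line, $\pi^\eta$ is tridiagonal on the last segment, and this sparsity yields a much smaller bound for $L$ \cite[Example~3.2]{GN}. One may hope that the second behavior, with $O(N)$ nonzero entries on the last segment, holds in every fixed dimension. It does if the two marginals coincide (Remark~\ref{rk:self}).

We show that for general marginals it holds only for $D\leq 2$. Let $S$ be the number of nonzero entries of $\pi^\eta$ on the last segment. We prove in Proposition~\ref{pr:slope} that
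\[
  \frac{(\eta^*)^2L}{2}\leq N-\frac{N^2}{S},
\]
which implies the slope bound for optimal transport in \cite{GN}. Theorem~\ref{th:main} and Corollary~\ref{co:slope} give the following maxima over all data in $\R^D$, where $k=\lfloor (D+2)/3\rfloor$ and $N\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & $D=1$ & $D=2$ & $D\geq4$\\ \hline
 $\max S$ & $3N-2$ & $7N-O(\sqrt N)$ & $(1-\frac1k+o(1))N^2$\\
 $\max\, (\eta^*)^2L/2$ & $\frac23N+O(1)$ & $\frac67N+O(\sqrt N)$ & $N-\frac{k}{k-1}+o(1)$
\end{tabular}
\end{center}
For $D=3$ we show that $\max S$ is at least $(1-o(1))N\log N/\log\log N$ and at most $O(N^{4/3})$; we do not determine its order. The example for $D\geq4$ consists of integer points on parabolas, and its coupling is dense for \emph{every} $\eta<\eta^*$ (Proposition~\ref{pr:dense}). Thus, already in $\R^4$, there may be no value of $\eta$ that gives a sparse approximation other than the exact solution. We complement these results by studying $\eta$ at a fixed fraction of $\eta^*$. There, a bound of order $N$ holds on the line and fails in the plane (Theorem~\ref{th:away}).

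Quantitative sparsity results for the quadratic penalty have mainly concerned continuous marginals. Rates at which the support shrinks are obtained in \cite{GNscalar,WX}, with sharp results in general dimension in \cite{GGK,GNgeometry}; those sharp results assume regular densities. For discrete marginals, \cite{GNR} shows that the support need not decrease with $\eta$, while \cite{FKPS,Friedlander} study the size of the threshold for random costs. We are not aware of earlier results on the worst-case size of the support in fixed dimension.

Our proofs reduce the question to counting the zeros of a low-rank matrix whose positive part is the identity. That such matrices exist in rank three is known; see \cite{Saul} for the use of such representations in data analysis. The answer for $D\geq4$ is analogous to the theorem of Erd\H{o}s \cite{Erdos60} on unit distances in high dimension, and we follow the same scheme: a construction in the spirit of Lenz's orthogonal circles is matched by a Tur\'an-type bound. In our case the relevant graph is directed, each block takes three dimensions instead of two, and we must show that the optimizer actually charges the pairs in question. For $D=3$ we rely on Ziegler's projected products of polygons \cite{Ziegler} and on an incidence theorem of Edelsbrunner and Sharir \cite{ES}.

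Section~\ref{se:main} states the results on the support, and Section~\ref{se:slope} applies them to the suboptimality. Section~\ref{se:proofs} contains the proofs.

\section{Main Results}\label{se:main}

A \emph{configuration} in $\R^D$ is a family $(\X_i,\Y_i)_{1\leq i\leq N}$ with $N\geq2$ for which the identity matrix is the unique solution of \eqref{OT}. Any data with a unique solution take this form after relabeling. The threshold $\eta^*>0$ is the smallest number such that $\pi^\eta=\id$ for all $\eta\geq\eta^*$. By \cite[Proposition~3.1]{GN},
\begin{equation}\label{eq:threshold}
  \eta^*=2N\max_{P\neq\id}\frac{N-\tr P}{\langle C,P-\id\rangle},
\end{equation}
where $P$ ranges over permutation matrices. The \emph{last segment} is the largest open interval with right endpoint $\eta^*$ on which $\eta\mapsto\pi^\eta$ is affine. On this interval,
\[
  S:=\#\{(i,j):\pi^\eta_{ij}>0\}\qquad\text{and}\qquad L:=\frac{\cE(\eta)}{\eta^*-\eta}
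\]
do not depend on $\eta$.

Let $\proj$ be the Euclidean projection onto $\Pi_N$, so that $\pi^\eta=\proj(-\eta C/(2N))$. For $u,v\in\R^N$ we write $u\oplus v$ for the matrix $(u_i+v_j)$. Adding such a matrix does not affect the projection. The Karush--Kuhn--Tucker (KKT) conditions give the following standard description (e.g., \cite{BSR}), where the positive part is taken entrywise.

\begin{Lemma}\label{le:dual}
Let $Z\in\R^{N\times N}$ and $\pi\in\Pi_N$. Then $\pi=\proj(Z)$ if and only if $\pi=(Z+u\oplus v)_+$ for some $u,v\in\R^N$.
\end{Lemma}

We call a square matrix $M$ \emph{$D$-admissible} if there are $x_i,y_j\in\R^D$ and $f_i,g_j\in\R$ with
\begin{equation}\label{eq:adm}
  M_{ij}=\langle x_i,y_j\rangle+f_i+g_j,\qquad M_{ii}=1,\qquad M_{ij}\leq0\quad\text{for }i\neq j .
\end{equation}
A pair $(i,j)$ with $M_{ij}=0$ is a \emph{contact}; we view it as an arc from $i$ to $j$. Let $Q(M)$ be the element of minimal norm in
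\[
  \cK(M)=\{Q:\ Q\one=Q^\top\one=\one,\ \ Q_{ij}\geq0\text{ if }M_{ij}=0,\ \ Q_{ij}=0\text{ if }M_{ij}<0\}.
\]
There is no sign constraint on the diagonal. We set $S(M)=N+\#\{(i,j):i\neq j,\ Q(M)_{ij}>0\}$. Finally, an admissible $M$ is \emph{associated} with a configuration if $M+\eta^*C/(2N)$ is of the form $u\oplus v$. In that case $\pi^\eta=\proj(tM)$ with $t=\eta/\eta^*$.

\begin{Lemma}\label{le:reduction}
\begin{enumerate}[label=(\alph*)]
\item Every configuration in $\R^D$ has an associated $D$-admissible matrix.
\item Let $M$ be as in \eqref{eq:adm} with $N\geq2$. Then $\X_i=x_i$, $\Y_i=y_i$ is a configuration with $\pi^\eta=\proj(\eta M/N)$ and $\eta^*\leq N$. If the contacts contain a directed cycle, then $\eta^*=N$ and $M$ is associated with this configuration.
\item Let $M$ be associated with a configuration and let $Q=Q(M)$. On the last segment, $\pi^\eta=t\id+(1-t)Q$ with $t=\eta/\eta^*$. Moreover,
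\begin{equation}\label{eq:SL}
  S=S(M),\qquad \frac{(\eta^*)^2L}{2}=N-\|Q\|^2,\qquad \|Q\|^2\geq\frac{N^2}{S}.
\end{equation}
\end{enumerate}
\end{Lemma}

Our main result describes the largest possible support on the last segment. Asymptotic notation refers to $N\to\infty$ with $D$ fixed.

\begin{Theorem}\label{th:main}
Let $S_D(N)$ be the maximum of $S$ over all configurations of $N$ pairs in $\R^D$.
\begin{enumerate}[label=(\alph*)]
\item We have $S_1(N)=3N-2$. For $N\geq3$, we have $7N-O(\sqrt N)\leq S_2(N)\leq 7N-12$.
\item We have
\[
  (1-o(1))\,\frac{N\log N}{\log\log N}\leq S_3(N)\leq O(N^{4/3}).
\]
\item For $D\geq4$ and $k=\lfloor (D+2)/3\rfloor$, we have
\[
  S_D(N)=\Big(1-\frac1k+o(1)\Big)N^2 .
\]
\end{enumerate}
\end{Theorem}

The lower bound in (c) comes from the following construction. Let $N\geq k\geq2$ and write $N=m_1+\dots+m_k$ with $m_a\in\{\lfloor N/k\rfloor,\lceil N/k\rceil\}$. Let $e_1,\dots,e_k$ be the standard basis of $\R^k$, and let $\bar e_a\in\R^{k-1}$ be $e_a$ without its last coordinate. Put $w_a=\bar e_a$ for $a<k$ and $w_k=-(1,\dots,1)\in\R^{k-1}$. The $a$-th \emph{group} consists of the pairs
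\begin{equation}\label{eq:points}
  \X_{a,i}=\big(ie_a,\ (1-i^2)w_a,\ \bar e_a\big),\qquad \Y_{a,i}=\big(2ie_a,\ \bar e_a,\ -i^2w_a\big),\qquad 1\leq i\leq m_a,
\end{equation}
of points in $\R^{3k-2}$. For $k=2$, these are the points in $\R^4$ given by
\begin{align*}
  \X_{1,i}&=(i,\,0,\,1-i^2,\,1), & \Y_{1,i}&=(2i,\,0,\,1,\,-i^2),\\
  \X_{2,i}&=(0,\,i,\,i^2-1,\,0), & \Y_{2,i}&=(0,\,2i,\,0,\,i^2).
\end{align*}

\begin{Proposition}\label{pr:dense}
The points \eqref{eq:points} form a configuration with $\eta^*=N$. For every $\eta\in(0,\eta^*)$, the coupling $\pi^\eta$ is positive on the diagonal and on all pairs of indices from different groups. In particular, it has at least $(1-1/k)N^2$ nonzero entries. Moreover, with $t=\eta/\eta^*$, every entry of $\pi^\eta-t\id$ is at most $4(1-t)/N$.
\end{Proposition}

The last assertion shows that the mass is spread out as well. Any set of $o(N^2)$ entries carries at most a fraction $t+o(1)$ of the total mass, so the density cannot be removed by discarding negligible entries.

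\begin{Remark}\label{rk:self}
It is essential that the marginals differ. If $\X_i=\Y_i$ for all $i$ and $\kappa=\min_{i\neq j}C_{ij}$, then $\eta^*=2N/\kappa$ by \cite[Corollary~3.2]{GN}. Hence $M_{ij}=1-C_{ij}/\kappa$ is an associated matrix. Its contacts are the closest pairs, and comparing volumes of balls gives $S\leq 3^DN$.
\end{Remark}

\begin{Remark}\label{rk:generic}
Theorem~\ref{th:main} is a worst-case statement. The reciprocals of the ratios in \eqref{eq:threshold} are distinct polynomials in the data, so the maximizer $P$ is unique for almost every configuration. Then the last segment lies between $\id$ and $P$ by \cite[Theorem~2.5(a)]{GN}, and $S\leq2N$. However, a small perturbation of \eqref{eq:points} restores sparsity only very close to the threshold. Indeed, $\eta^*$ and $\pi^\eta$ are continuous in the data. Given $\delta\in(0,1)$, all data sufficiently close to \eqref{eq:points} therefore have at least $(1-1/k)N^2$ nonzero entries for all $\eta\leq(1-\delta)\eta^*$.
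\end{Remark}

This leads us to ask whether the linear bounds of Theorem~\ref{th:main}(a) extend from the last segment to a fixed fraction of the threshold. Here the line and the plane behave differently.

\begin{Theorem}\label{th:away}
\begin{enumerate}[label=(\alph*)]
\item For every configuration in $\R$ with $\X_1<\dots<\X_N$ and every $\eta\in(0,\eta^*]$,
\[
  \pi^\eta_{ij}>0\qquad\text{implies}\qquad |i-j|\leq48\,(\eta^*/\eta)^{1/3}.
\]
The order is optimal: for $\X_i=\Y_i=i/N$ and $\eta^*/N^3\leq\eta\leq\eta^*$, the coupling $\pi^\eta$ has at least $\frac1{10}N(\eta^*/\eta)^{1/3}$ nonzero entries.
\item Let $\delta\in(0,1/2)$ and $N=2m+2$ with $m\geq1$. There is a nonempty open set of configurations in $\R^2$ for which $\pi^\eta$ has at least $m^2$ nonzero entries for all $\eta\in[\delta\eta^*,(1-\delta)\eta^*]$.
\end{enumerate}
\end{Theorem}

Part (a) makes no assumption on the spacing of the points. The exponent $1/3$ is the one found for regular densities in \cite{GNscalar}.

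\section{Application to the Suboptimality}\label{se:slope}

Let $\Var(C)$ be the variance of a uniformly chosen entry of $C$. The slope bound for optimal transport in \cite[Proposition~3.1(b)]{GN} is $L\leq\Var(C)/2$. When the optimal matching is unique, it can be strengthened for arbitrary costs.

\begin{Proposition}\label{pr:slope}
Let $N\geq2$ and let $C\in\R^{N\times N}$ be any cost matrix for which \eqref{OT} has a unique solution. Then
\begin{equation}\label{eq:slope}
  L\leq\frac{2}{(\eta^*)^2}\Big(N-\frac{N^2}{S}\Big)\leq\frac{2(N-1)}{(\eta^*)^2}\leq\frac{\Var(C)}2 .
\end{equation}
\end{Proposition}

The quantity $(\eta^*)^2L$ does not change when the cost is rescaled, so we can ask for its largest value in a given dimension.

\begin{Corollary}\label{co:slope}
Let $\Lambda_D(N)$ be the smallest number such that $L\leq2\Lambda_D(N)/(\eta^*)^2$ for all configurations of $N$ pairs in $\R^D$. Then
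\[
  \Lambda_1(N)=\tfrac23N+O(1),\qquad \Lambda_2(N)=\tfrac67N+O(\sqrt N),
\]
and for $D\geq4$ and $k=\lfloor (D+2)/3\rfloor$,
\[
  \Lambda_D(N)=N-\frac{k}{k-1}+o(1).
\]
For $D=3$, there is $c>0$ such that $\frac{12}{13}N-O(N^{2/3})\leq\Lambda_3(N)\leq N-cN^{2/3}$.
\end{Corollary}

Thus, passing from arbitrary costs to the squared Euclidean cost in $\R^4$ improves the factor $N-1$ in \eqref{eq:slope} only to $N-2+o(1)$. We conclude with two further comparisons to \cite{GN}.

\begin{Example}\label{ex:grid}
Let $\X_i=\Y_i=i/N$. In \cite[Example~3.2]{GN} it is shown that $\eta^*=2N^3$ and $L\leq(N-1)/N^6$, and numerical evidence is given that this order is correct. The matrix $M_{ij}=1-(i-j)^2$ is associated with these data. By \eqref{eq:SL} and the estimate \eqref{eq:pathnorm} below,
\[
  \frac1{3N^5}\Big(1-\frac2{3N}\Big)\leq L\leq\frac1{3N^5}.
\]
Hence the order is indeed correct, and the bound is asymptotically three times the true slope.
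\end{Example}

\begin{Example}
Let $\pi^0$ be the matrix with all entries $1/N$. The estimate of \cite[Lemma~2.2]{GN} gives, for every configuration and every $\eta>0$,
\[
  \cE(\eta)\leq\frac{2\langle\pi^\eta-\pi^0,\id-\pi^\eta\rangle}{\eta}\leq\frac{\|\id-\pi^0\|^2}{2\eta}=\frac{N-1}{2\eta}.
\]
This bound, too, is nearly attained in $\R^4$. For the data \eqref{eq:points}, an associated matrix $M$ and $t=\eta/\eta^*<1$, Proposition~\ref{pr:dense} yields
\[
  \cE(\eta)=\frac2{\eta^*}\langle M,\id-\pi^\eta\rangle\geq\frac2{\eta^*}(N-\tr\pi^\eta)\geq\frac{2(1-t)(N-4)}{\eta^*}.
\]
At $\eta=\eta^*/2$, the right-hand side equals $(N-4)/(2\eta)$.
\end{Example}

\section{Proofs}\label{se:proofs}

\begin{proof}[Proof of Lemma~\ref{le:reduction}]
\emph{Step 1.} Let $M$ be admissible and $Q=Q(M)$. By the KKT conditions, $Q$ is characterized within $\cK(M)$ by the existence of $u,v\in\R^N$ such that
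\begin{equation}\label{eq:KKT}
  Q_{ii}=u_i+v_i\quad\text{for all }i,\qquad Q_{ij}=(u_i+v_j)_+\quad\text{for all contacts }(i,j).
\end{equation}
For $t<1$ close to $1$, the matrix $tM+(1-t)(u\oplus v)$ is positive on the diagonal and negative wherever $M$ is negative. Its positive part is therefore $t\id+(1-t)Q$, whose rows and columns sum to one. By Lemma~\ref{le:dual},
\begin{equation}\label{eq:last}
  \proj(tM)=t\id+(1-t)Q\qquad\text{for $t<1$ close to $1$.}
\end{equation}
The set $\cK(M)-\id$ is a convex cone. Hence $s\mapsto\|\id+s(Q-\id)\|^2$ is minimized over $s\geq0$ at $s=1$, which gives $\tr Q=\|Q\|^2$.

\emph{Step 2.} For (a), Lemma~\ref{le:dual} at $\eta=\eta^*$ provides $M=-\eta^*C/(2N)+u\oplus v$ with $M_+=\id$. This matrix satisfies \eqref{eq:adm} with $x_i=\eta^*\X_i/N$ and $y_j=\Y_j$.

In (b), the matrix $M+C/2$ has the form $u\oplus v$, so $\pi^\eta=\proj(\eta M/N)$. Every permutation matrix $P\neq\id$ satisfies $\langle M,P\rangle\leq\tr P<\langle M,\id\rangle$, so $\id$ is the unique solution of \eqref{OT}. For $t\geq1$, subtracting $t-1$ from every entry of $tM$ gives a matrix with positive part $\id$. Thus $\eta^*\leq N$. If the contacts contain a directed cycle, then $\cK(M)$ contains a permutation matrix $P\neq\id$. Since $\|(\id+P)/2\|<\|\id\|$, we have $Q\neq\id$, and \eqref{eq:last} shows that $\eta^*=N$.

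In (c), the formula for $\pi^\eta$ and the identity $S=S(M)$ follow from \eqref{eq:last}. As $\langle M,Q\rangle=\tr Q=\|Q\|^2$, we have on the last segment
\[
  \cE(\eta)=\frac2{\eta^*}\langle M,\id-\pi^\eta\rangle=\frac{2(1-t)}{\eta^*}\big(N-\|Q\|^2\big),
\]
which is the formula for $L$. Finally, $Q$ has at most $S$ nonzero entries and they sum to $N$. The Cauchy--Schwarz inequality gives $N^2\leq S\|Q\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:dense}]
\emph{Step 1.} We have $\langle w_a,\bar e_b\rangle=\one_{a=b}-\one_{a=k}$ for all $a,b$. Consequently,
\[
  M_{(a,i),(b,j)}:=\langle\X_{a,i},\Y_{b,j}\rangle+(1-i^2)\one_{a=k}-j^2\one_{b=k}=\big(1-(i-j)^2\big)\one_{a=b}.
\]
This matrix is symmetric and admissible, and any two indices from different groups form a contact. By Lemma~\ref{le:reduction}(b), the data form a configuration with $\eta^*=N$ and $\pi^\eta=\pi(t):=\proj(tM)$. From now on we denote indices by single letters.

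\emph{Step 2.} By uniqueness, $\pi(t)$ is symmetric. Hence, if $(u,v)$ is as in Lemma~\ref{le:dual}, so is $(v,u)$, and so is the average of these two pairs. We may thus write $\pi(t)=(tM+u\oplus u)_+$, where $u$ depends on $t$.

We claim that $\pi_{ii}(t)>t$ for all $i$ and all $t\in[0,1)$. This holds at $t=0$. If the claim fails, then by continuity there is $t\in(0,1)$ with $\min_i\pi_{ii}(t)=t$. For this $t$ we have $u_i=(\pi_{ii}(t)-t)/2\geq0$ for all $i$, and $u_q=0$ for some $q$. Let $\sigma=\sum_ju_j$. Row $q$ gives
\begin{equation}\label{eq:rowq}
  1=\sum_j(tM_{qj}+u_j)_+\leq t+\sigma .
\end{equation}
In particular $\sigma>0$. Let $u_p=\max_ju_j>0$ and let $B$ be the group containing $p$; note that $|B|\leq(N+1)/2$. Row $p$ gives
\begin{equation}\label{eq:rowp}
  1\geq t+2u_p+\sum_{j\notin B}(u_p+u_j).
\end{equation}
As $\sum_{j\notin B}u_j\geq\sigma-|B|u_p$, the right-hand side is at least $t+\sigma+(2+N-2|B|)u_p>t+\sigma$. This contradicts \eqref{eq:rowq} and proves the claim.

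\emph{Step 3.} Let $t\in(0,1)$ be arbitrary. By Step~2, all $u_i$ are positive. Thus $\pi_{ij}(t)=u_i+u_j>0$ whenever $i,j$ are in different groups. Including the diagonal, each row has at least $N-\lceil N/k\rceil+1\geq(1-1/k)N$ positive entries. Moreover, \eqref{eq:rowp} holds again for a maximizer $p$ of $u$, and it gives $u_p\leq(1-t)/(2+N-|B|)\leq2(1-t)/N$. Every entry of $\pi(t)-t\id$ is at most $2u_p$, which completes the proof.
\end{proof}

We record two consequences of \eqref{eq:adm}. First, define points of $\R^{D+1}$ and affine functions by
\begin{equation}\label{eq:lift}
  p_i=(x_i,f_i),\qquad h_j(x,s)=\langle x,y_j\rangle+s+g_j,\qquad\text{so that}\quad M_{ij}=h_j(p_i).
\end{equation}
As $i\mapsto h_j(p_i)$ is maximized only at $i=j$, the points $p_i$ are distinct and each is a vertex of their convex hull. The same holds for the points $(y_j,g_j)$, because $M^\top$ is admissible.

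Second, let $D=1$. Then $(x_i-x_j)(y_i-y_j)=M_{ii}+M_{jj}-M_{ij}-M_{ji}\geq2$ for $i\neq j$. Thus we can number the indices so that both $x_i$ and $y_i$ increase strictly. Applying the Cauchy--Schwarz inequality to consecutive increments gives $(x_b-x_a)(y_b-y_a)\geq2(b-a)^2$. Hence any matrix $A=tM+u\oplus v$ with $t>0$ satisfies
\begin{align}
  A_{ab}+A_{a'b'}&\geq A_{ab'}+A_{a'b}&&\text{for }a\leq a',\ b\leq b',\label{eq:monge}\\
  A_{aa}+A_{bb}&\geq A_{ab}+A_{ba}+2t(a-b)^2&&\text{for all }a,b.\label{eq:strong}
\end{align}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
\emph{Step 1: Upper bounds.} By Lemma~\ref{le:reduction}, $S-N$ is at most the number of contacts of an associated matrix $M$. Let $D=1$. For $j\geq i+2$, \eqref{eq:monge} gives $M_{ij}\leq M_{i,i+1}+M_{i+1,j}-M_{i+1,i+1}\leq-1$. The same applies to $M^\top$, so there are at most $2(N-1)$ contacts.

Let $D=2$ and let $(i,j)$ be a contact. The vertex $p_i$ of the polytope $\operatorname{conv}\{p_1,\dots,p_N\}\subset\R^3$ does not maximize $h_j$, so it has a neighbor at which $h_j>0$. That neighbor can only be $p_j$. The graph of the polytope is planar and has at most $3N-6$ edges. Thus $S\leq N+2(3N-6)$.

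\emph{Step 2: Lower bounds.} Let $x_1,\dots,x_N$ belong to a lattice with minimal distance one in which every point has $d$ nearest neighbors, and let $M_{ij}=1-\|x_i-x_j\|^2$. This matrix is admissible, and each pair of neighbors forms a directed cycle of contacts, so Lemma~\ref{le:reduction}(b) applies. Let $Q'\in\cK(M)$ equal $1/(d+1)$ on all contacts, with the diagonal determined by the row sums.

For the points $1,\dots,N$ on the line, $\|Q'\|^2=(3N+4)/9$. By \eqref{eq:SL} and Step~1,
\begin{equation}\label{eq:pathnorm}
  \frac N3\leq\frac{N^2}{S}\leq\|Q(M)\|^2\leq\frac{3N+4}9 .
\end{equation}
Hence $S>3N-4$. As $Q(M)$ is symmetric, $S-N$ is even, and we conclude that $S=3N-2$.

In the triangular lattice, we can choose $N$ points such that all but $O(\sqrt N)$ of them have six neighbors in the set. Then
\begin{equation}\label{eq:trinorm}
  \|Q(M)\|^2\leq\|Q'\|^2=N/7+O(\sqrt N),
\end{equation}
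and \eqref{eq:SL} gives $S\geq7N-O(\sqrt N)$.
\end{proof}

For $D=3$ we use two published results.
\begin{enumerate}[label=(\Alph*)]
\item (Edelsbrunner and Sharir \cite{ES}.) Consider $m$ points and $n$ hyperplanes in $\R^4$ such that each hyperplane has all the points in one of its closed half-spaces, no three points are collinear, and no three hyperplanes contain a common two-dimensional plane. Then there are $O(m^{2/3}n^{2/3}+m+n)$ incidences.
\item (Ziegler \cite[Theorem~1.1 and proof of Proposition~5.1]{Ziegler}.) For even $n\geq4$ and $r\geq2$, there is a polytope combinatorially equivalent to the product of $r$ $n$-gons, and a projection onto a $4$-polytope that preserves all $n^r$ vertices and all $rn^{r-1}$ copies of the factor $n$-gons. The facets of the $4$-polytope are $(r-2)n^r/4$ cubes and $rn^{r-1}$ prisms. Each prism has two of these $n$-gons as its bases, and each $n$-gon lies in two prisms.
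\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
\emph{Step 1: Upper bound.} Let $M$ be $3$-admissible. No three of the points $p_i\in\R^4$ in \eqref{eq:lift} are collinear, since they are vertices of a polytope. If three of the hyperplanes $\{h_j=0\}$ contained a common two-dimensional plane, the three points $(y_j,g_j)$ would be collinear, which is also impossible. A random partition shows that the indices can be split into disjoint sets $I,J$ such that $I\times J$ contains at least a quarter of the contacts. As $h_j(p_i)\leq0$ on $I\times J$, result (A) bounds the number of contacts by $O(N^{4/3})$.

\emph{Step 2: A regular incidence structure.} Apply (B) with $n=r\geq6$ even, and put $m=r^r$ and $d=2r$. The $4$-polytope has $m$ vertices $p_1,\dots,p_m$ and $m$ prism facets $F_1,\dots,F_m$. Each prism has $d$ vertices. Each vertex lies in $r$ of the polygons, and in exactly one base of each prism containing it; hence it lies in $d$ prisms. A regular bipartite graph has a perfect matching, so we may assume that $p_i\in F_i$ for all $i$.

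Next, we choose suitable coordinates. Consider the cone over the polytope in $\R^5$, described by one linear inequality $\ell_F\leq0$ for each facet $F$. Let $F_0$ be one of the cubes, and choose a vector $w$ with $\ell_{F_0}(w)>0$ and $\ell_F(w)<0$ for all other facets. There are $\alpha_F>0$ such that $\ell=-\sum_F\alpha_F\ell_F$ vanishes at $w$. As $\ell$ is positive on the cone except at the origin, the section of the cone by $\{\ell=1\}$ is a projectively equivalent polytope. We replace our polytope by this section and use affine coordinates $(x,s)\in\R^3\times\R$ with last basis vector $e_4=-w$. Then each $F_j$ is defined by an inequality $h_j\leq0$, where $h_j$ has the form in \eqref{eq:lift}.

\emph{Step 3: An admissible matrix.} The facet $F_i$ is a graph over the $x$-coordinates. Hence there is an affine function $\psi_i$, depending only on $x$, such that $\psi_i(p_i)=0$ and $\psi_i\leq-3$ at all other vertices of $F_i$. Choose $z_i$ in the relative interior of $F_i$ with $\psi_i(z_i)=-2$. For $\lambda>0$, set
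\[
  p_i'=z_i+\lambda e_4,\qquad h_i'=h_i+\lambda(1+\psi_i).
\]
Then $h_i'$ also has the form in \eqref{eq:lift}, and
\[
  h_i'(p_i)=\lambda,\qquad h_i(p_i')=\lambda,\qquad h_i'(p_i')=0 .
\]
Let $j\neq i$. As $\lambda\to0$, both $h_j(p_i')$ and $h_j'(p_i')$ tend to $h_j(z_i)<0$. If $p_i\notin F_j$, then $h_j'(p_i)$ tends to $h_j(p_i)<0$, whereas if $p_i\in F_j$, then $h_j'(p_i)\leq-2\lambda$. Fix $\lambda$ so small that all these values are negative.

Let $M$ have rows indexed by $p_1,\dots,p_m,p_1',\dots,p_m'$ and columns indexed by $h_1',\dots,h_m'$, $h_1,\dots,h_m$, the entry for $(p,h)$ being $h(p)/\lambda$. Then $M$ is $3$-admissible. Its contacts are the $dm$ pairs $(i,m+j)$ with $p_i\in F_j$ and the $m$ pairs $(m+i,i)$. With $\varphi=2d/(3d+1)$, define $Q\in\cK(M)$ to be $1-\varphi$ on the diagonal, $\varphi/d$ on contacts of the first kind and $\varphi$ on contacts of the second kind. Since $2(1-\varphi)=\varphi+\varphi/d$, condition \eqref{eq:KKT} holds with
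\[
  u_i=0,\qquad u_{m+i}=2\varphi-1,\qquad v_i=1-\varphi,\qquad v_{m+i}=\varphi/d,\qquad 1\leq i\leq m.
\]
Therefore $Q=Q(M)$ and $S(M)=(d+3)m\geq r\cdot 2m$.

\emph{Step 4: General $N$.} Admissible matrices can be combined as follows. Write each of them as $\tilde f_i+\tilde g_j-\|x_i-y_j\|^2/2$, and translate the point sets belonging to different matrices far away from each other. The same formula then defines an admissible matrix with the given diagonal blocks and negative entries elsewhere. The set $\cK$ splits into a product over the blocks, so $S(\cdot)$ is additive.

For large $N$, let $r$ be the largest even number with $2r^r\leq N/\log N$, so that $r\sim\log N/\log\log N$. Combine $\lfloor N/(2r^r)\rfloor$ copies of the matrix from Step~3, and fill up with copies of the $1\times1$ matrix $(1)$. The contacts contain a directed cycle. By Lemma~\ref{le:reduction}, we obtain a configuration with $S\geq r(N-2r^r)=(1-o(1))rN$.
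\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
As $3k-2\leq D$, the lower bound follows from Proposition~\ref{pr:dense}. For the upper bound, fix $\varepsilon\in(0,1/k)$. It suffices to show that for large $N$, every $D$-admissible $M$ has more than $(1/k-\varepsilon)N^2$ nonzero entries. We suppose that $M$ has at most that many and show that its rank is too large. Steps~2 and~3 are a directed Erd\H{o}s--Stone argument (cf.\ \cite{BES}), included for completeness. They use the random ordering of Caro and Wei (see \cite{AS}) and the blow-up argument of \cite{Erdos64}.

\emph{Step 1.} Every $5\times5$ principal submatrix of $M$ has rank at least three. Otherwise its rows are five nonzero vectors in a plane. When they are ordered by angle, some two consecutive gaps sum to at most $4/5$ of a half-turn, so one row is a nonnegative combination of two others. This is impossible, because that row has the entry $1$ in a column where all other rows are nonpositive.

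\emph{Step 2.} Call $(i_0,\dots,i_k)$ a \emph{chain} if $M_{i_ai_b}=0$ for all $a<b$. We show that chains make up at least a fraction $\delta=\delta(\varepsilon,k)>0$ of all $(k+1)$-tuples. Let $m=\lceil2/\varepsilon\rceil$, let $\xi_1,\dots,\xi_m$ be independent uniform indices, and let $T_a=\{b:M_{\xi_a\xi_b}\neq0\}$. Note that $a\in T_a$. We have
\[
  \mathbb{E}\sum_a|T_a|\leq m+m^2(1/k-\varepsilon)\leq m^2(1/k-\varepsilon/2).
\]
By Markov's inequality, $\sum_a|T_a|<m^2/k$ with probability at least $k\varepsilon/2$. Fix such an outcome. Then $\sum_a1/|T_a|>k$ by the Cauchy--Schwarz inequality. Order $\{1,\dots,m\}$ uniformly at random, and select $a$ if it comes last in $T_a$. This has probability $1/|T_a|$, so some ordering selects at least $k+1$ elements. If a selected $a$ precedes $b$, then $M_{\xi_a\xi_b}=0$.

Thus, with probability at least $k\varepsilon/2$, there are distinct $a_0,\dots,a_k$ such that $(\xi_{a_0},\dots,\xi_{a_k})$ is a chain. For fixed distinct $a_0,\dots,a_k$ this tuple is uniformly distributed. A union bound gives the claim with $\delta=k\varepsilon/(2m^{k+1})$.

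\emph{Step 3.} Let $\chi$ be the indicator of the set of chains, and let $\xi_{a,l}$, for $0\leq a\leq k$ and $1\leq l\leq5$, be independent uniform indices. Applying Jensen's inequality for the fifth power to one coordinate at a time yields
\[
  \mathbb{E}\prod_{1\leq l_0,\dots,l_k\leq5}\chi(\xi_{0,l_0},\dots,\xi_{k,l_k})\geq\delta^{5^{k+1}} .
\]
The probability that two of the $\xi_{a,l}$ coincide is at most $25(k+1)^2/N$. For $N$ large in terms of $\varepsilon$ and $k$, we therefore find disjoint five-element sets $B_0,\dots,B_k$ such that $M$ vanishes on $B_a\times B_b$ for all $a<b$. The corresponding submatrix is block triangular. By Step~1, its rank is at least $3(k+1)>D+2$. But $M$ has rank at most $D+2$ by \eqref{eq:adm}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:away}(a)]
Let $t=\eta/\eta^*$ and let $M$ be the associated matrix from the proof of Lemma~\ref{le:reduction}(a). Write $\pi=\pi^\eta=A_+$ with $A=tM+u\oplus v$. Then \eqref{eq:monge} and \eqref{eq:strong} hold.

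\emph{Step 1.} We show that the support of row $a$ is an interval $[l_a,r_a]$ containing $a$, with $l_a$ and $r_a$ nondecreasing in $a$. The interval property is the discrete form of a known concavity argument; see, e.g., \cite[Lemma~2.1]{WXmono}. Let $l<b<r$ and $y_b=\theta y_l+(1-\theta)y_r$. Then $A_{ab}=\theta A_{al}+(1-\theta)A_{ar}+\beta$, where $\beta$ does not depend on $a$. If $\beta<0$, then $\pi_{ab}\leq\theta\pi_{al}+(1-\theta)\pi_{ar}$ for all $a$, with strict inequality when $\pi_{ab}>0$. This is impossible as all columns sum to one. Hence $\beta\geq0$, and the support of each row is an interval.

By \eqref{eq:monge}, $b\mapsto A_{a+1,b}-A_{ab}$ is nondecreasing. If $r_{a+1}<r_a$, this difference is negative at $r_a$, hence on the whole support of row $a+1$. That contradicts the equality of the row sums. The argument for $l_a$ is symmetric. Finally, $l_a>a$ would mean that rows $a,\dots,N$ are supported in columns $a+1,\dots,N$, which is impossible; similarly $r_a\geq a$.

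\emph{Step 2.} Let $\pi_{ij}>0$. By transposition, we may assume that $i\leq j$. From \eqref{eq:monge} and $A_{ij}>0$ we get
\begin{equation}\label{eq:cross}
  \pi_{ab}\leq\pi_{ib}+\pi_{aj}\qquad\text{for all }a,b\in[i,j].
\end{equation}
Let $n=\lfloor(j-i)/17\rfloor$ and suppose that $n\geq1$. We claim that $l_{q+n}\leq q$ for some $q\in[i,j-n]$. Suppose not. Then for each such $q$, columns $1,\dots,q$ are charged only by rows $a<q+n$. Using the marginal constraints,
\[
  \sum_{a\leq q<b}\pi_{ab}=\sum_{b\leq q<a}\pi_{ab}\leq n-1 .
\]
Consider the four disjoint blocks $B=\{q+1,\dots,q+4n\}$ with $q=i,\,i+4n,\,i+8n,\,i+12n$. The last display at $q$ and $q+4n$, together with \eqref{eq:cross}, gives
\[
  2n<\sum_{a,b\in B}\pi_{ab}\leq4n\sum_{b\in B}(\pi_{ib}+\pi_{bj}).
\]
Summing over the blocks, row $i$ and column $j$ have sums adding to more than two. This contradiction proves the claim.

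\emph{Step 3.} For this $q$ and all $a\in[q,q+n]$, Step~1 gives $l_a\leq q$ and $r_a\geq r_i\geq j$. Thus $A$ is positive on $[q,q+n]^2$. We sum \eqref{eq:strong} over $(a,b)=(q+s,q+n-s)$ for $0\leq s\leq n$ and use \eqref{eq:cross} to obtain
\[
  \frac{tn^3}3\leq t\sum_{s=0}^n(2s-n)^2\leq\sum_{a=q}^{q+n}\pi_{aa}\leq2 .
\]
Hence $n\leq(6/t)^{1/3}$, which also holds if $n=0$. We conclude that $j-i<17(n+1)\leq48\,t^{-1/3}$.

\emph{Step 4.} For equally spaced points, $M_{ij}=1-(i-j)^2$ is an associated matrix by Remark~\ref{rk:self}. Thus $\pi$ minimizes $\|\pi\|^2+2t\sum_{i,j}(i-j)^2\pi_{ij}$ over $\Pi_N$. Let $n=\lfloor t^{-1/3}\rfloor\in[1,N]$ and partition the indices into intervals with lengths in $[n,2n)$. Comparing with the block diagonal coupling that is uniform on each block gives $\|\pi\|^2\leq N/n+8tn^2N\leq10Nt^{1/3}$. The number of nonzero entries is at least $N^2/\|\pi\|^2$, and the claim follows.
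\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:away}(b)]
\emph{Step 1.} We use the indices $I=\{1,\dots,m\}$, $J=\{1',\dots,m'\}$ and two further indices $p,q$. For $\lambda>1$, put $\varepsilon=\lambda^{-m}$, $\kappa=1+2\lambda$ and $K=\lambda^{2m+2}$. Define $M^\lambda_{ab}=\langle x_a,y_b\rangle+f_a+g_b$ by
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|cccc}
 a& x_a & -y_a & f_a & g_a\\ \hline
 i & \varepsilon(\lambda^i,\lambda^{-i}) & (\lambda/\varepsilon)(\lambda^{-i},\lambda^i) & 0 & \kappa\\
 i' & (\lambda/\varepsilon)(\lambda^i,\lambda^{-i}) & \varepsilon(\lambda^{-i},\lambda^i) & \kappa & 0\\
 p & (K,0) & (0,0) & \kappa+1 & -\kappa\\
 q & (0,0) & ((2\kappa+2)/K,\,K) & -\kappa & \kappa+1
\end{array}
\]
Let $\omega_{ij}=\lambda^{i-j}+\lambda^{j-i}$, and let $*$ denote a number that is at most $2\kappa+1-\lambda^2$. The entries of $M^\lambda$ are
\[
\renewcommand{\arraystretch}{1.2}
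\begin{array}{c|cccc}
 & j & j' & p & q\\ \hline
 i & \kappa-\lambda\omega_{ij} & -\varepsilon^2\omega_{ij} & -\kappa & *\\
 i' & * & \kappa-\lambda\omega_{ij} & 0 & *\\
 p & * & * & 1 & 0\\
 q & 0 & -\kappa & -2\kappa & 1
\end{array}
\]
The diagonal entries equal one. The entries in
\[
  G=(I\times J)\cup(J\times\{p\})\cup\{(p,q)\}\cup(\{q\}\times I)
\]
are nonpositive and tend to zero as $\lambda\to\infty$, and all other off-diagonal entries tend to $-\infty$. In particular, $M^\lambda$ is $2$-admissible for large $\lambda$.

\emph{Step 2.} Let $\mathcal F$ be the face of $\Pi_N$ consisting of the matrices supported on $G$ and the diagonal. For $\tau\in(0,1)$, let $\rho(\tau)$ minimize $\|\pi\|^2-2\tau\tr\pi$ over $\mathcal F$. As $G$ contains a directed cycle, $\mathcal F$ contains a permutation matrix $P\neq\id$. The derivative of the objective at $\id$ in the direction $P-\id$ is $2(1-\tau)(\tr P-N)<0$, so $\rho(\tau)\neq\id$. Every directed cycle in $G$ uses $I\times J$. By Birkhoff's theorem, $\rho(\tau)$ therefore charges $I\times J$. By uniqueness, $\rho(\tau)$ is invariant under relabelings of $I$ and of $J$. Hence it is positive on all of $I\times J$.

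\emph{Step 3.} Let $\lambda_n\to\infty$ and $\tau_n\to\tau\in(0,1)$. The matrix $\pi_n=\proj(\tau_nM^{\lambda_n})$ minimizes $\|\pi\|^2-2\tau_n\langle M^{\lambda_n},\pi\rangle$ over $\Pi_N$. Comparison with $\id$ shows that $\langle M^{\lambda_n},\pi_n\rangle$ is bounded below, so all limit points of $\pi_n$ lie in $\mathcal F$. Moreover, $\langle M^{\lambda_n},\pi_n\rangle\leq\tr\pi_n$ for large $n$, while $\langle M^{\lambda_n},\pi\rangle\to\tr\pi$ for each $\pi\in\mathcal F$. It follows that $\pi_n\to\rho(\tau)$.

By compactness, we can thus fix a large $\lambda$ such that $\proj(\tau M^\lambda)$ is positive on $I\times J$ for all $\tau\in[\delta/2,1-\delta]$. The configuration of Lemma~\ref{le:reduction}(b) then has $N/2\leq\eta^*\leq N$. Hence $\eta\in[\delta\eta^*,(1-\delta)\eta^*]$ implies $\eta/N\in[\delta/2,1-\delta]$, so that $\pi^\eta$ is positive on $I\times J$. This property persists for nearby data, because uniqueness in \eqref{OT} is an open condition, $\eta^*$ is continuous by \eqref{eq:threshold}, and $\proj$ is continuous.
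\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:slope}]
Relabel so that the solution of \eqref{OT} is $\id$. Let $\X_i$ be the standard basis of $\R^N$ and let $\Y_j$ be the $j$-th column of $-C/2$. Their squared distances differ from $C$ by a matrix $u\oplus v$, which affects neither $\pi^\eta$ nor $\cE$. Thus \eqref{eq:SL} applies and gives the first inequality. The second follows from $S\leq N^2$. For the third, let $\bar C$ be obtained from $C$ by subtracting the mean of its entries. As $\proj$ is nonexpansive,
\[
  N-1=\|\id-\proj(0)\|^2\leq\Big\|\frac{\eta^*\bar C}{2N}\Big\|^2=\frac{(\eta^*)^2\Var(C)}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:slope}]
By \eqref{eq:slope}, $\Lambda_D(N)\leq N-N^2/S_D(N)$, so all upper bounds follow from Theorem~\ref{th:main}. For the lower bounds we use $(\eta^*)^2L/2=N-\|Q(M)\|^2$. The cases $D=1,2$ follow from \eqref{eq:pathnorm} and \eqref{eq:trinorm}. For $D=3$, the same lattice argument with the face-centered cubic lattice, where $d=12$, gives $\|Q(M)\|^2\leq N/13+O(N^{2/3})$.

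For $D\geq4$, take $M$ from the proof of Proposition~\ref{pr:dense} and let $m=\lfloor N/k\rfloor$. Let $Q'$ equal $1/(N-m)$ on all pairs from different groups and on the diagonal of the groups of size $m+1$, and zero elsewhere. This matrix is symmetric and each row has $N-m$ nonzero entries. Hence $Q'\in\cK(M)$, and $\|Q(M)\|^2\leq\|Q'\|^2=N/(N-m)\leq k/(k-1)$.
\end{proof}

\end{document}
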